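\documentclass[preprint,authoryear]{elsarticle}
\usepackage{geometry,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Fbar}{\overline F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\wsup}{\overset{\rm w}{\succeq}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Stochastic Comparison of Second-Order Statistics
from Modified Proportional Hazard Rate Observations with a Log-Concave
Archimedean Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider two modified proportional hazard rate samples that share a baseline,
a tilt parameter in $(0,1]$ and an Archimedean survival copula with log-concave
generator. First, we give a short proof that weak supermajorization of the hazard
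parameters implies the usual stochastic order of the second-order statistics.
It uses only convex functions of one variable. Second, we deduce the comparison
for random sample sizes $N_1\le_{\rm st}N_2$, independent of the observations,
when the parameters are listed increasingly. Theorem~1 of Niu (arXiv:2201.01596)
asserts it for $N_1\ge_{\rm st}N_2$ and for increasing or decreasing parameters,
and is false in that form. Finally, we determine the laws of $N_1$ and $N_2$ for
which that assertion is valid. Our proof covers all of them.
\end{abstract}

\begin{keyword}
Second-order statistic \sep Archimedean copula \sep Weak supermajorization \sep
Karamata's inequality \sep Random sample size
\MSC[2010] Primary 90B25, Secondary 60E15, 60K10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Write $X_{k:m}$ for the $k$th smallest of the lifetimes $X_1,\dots,X_m$. A system
that tolerates one failed component but not two, called a fail-safe system, lasts
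until $X_{2:m}$. The comparison of order statistics by majorization goes back to
\citet{PP}, who treated independent observations with proportional hazard rates
(PHR). \citet{FLL} obtained the usual stochastic order of second-order statistics
from PHR samples with Archimedean survival copulas. \citet{DK} studied
exponentiated location-scale samples, and \citet{HBH} and \citet{Lv} studied
general semiparametric families.

The modified proportional hazard rate model of \citet{BBH} applies the tilt of
\citet{MO} to the PHR model. Given a baseline survival function $\Fbar$, the law
$MPHR(\alpha,\lambda;\Fbar)$ has survival function
\begin{equation}\label{model}
 \frac{\alpha\Fbar^{\lambda}(x)}{1-\overline\alpha\,\Fbar^{\lambda}(x)},
 \qquad \alpha,\lambda>0,\quad \overline\alpha=1-\alpha .
\end{equation}
Let $X_i\sim MPHR(\alpha,\lambda_i;\Fbar)$ and $Y_i\sim MPHR(\alpha,\mu_i;\Fbar)$
for $i=1,\dots,n$, where $0<\alpha\le1$, and let both samples have the same
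Archimedean survival copula with a log-concave generator. The main theorem of
\citet[Theorem~1]{Niu} asserts that
\begin{equation}\label{claim}
 \bm\lambda\wsup\bm\mu\ \Longrightarrow\ X_{2:N_1}\ge_{\rm st}Y_{2:N_2}
\end{equation}
if $\bm\lambda,\bm\mu$ are both increasing or both decreasing and the sample
sizes, independent of the observations, satisfy $N_1\ge_{\rm st}N_2$.

This statement needs correcting. An additional observation can only lower the
second-order statistic, so the inequality between the sizes points the wrong way.
Also, initial segments of decreasing vectors need not inherit weak
supermajorization. We prove \eqref{claim} for $N_1=N_2=n$ with the parameters in
any order, and for $N_1\le_{\rm st}N_2$ with $\bm\lambda$ increasing. These two
results give the original assertion for every pair of sample-size laws for which
it is valid, and we give a counterexample for every other pair. Our comments
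concern the arXiv text. We have not seen the journal version \citep{YN}.

The fixed-size inequality is the substance of the theorem. It is known, and our
contribution is its proof. The argument of \citet{Niu}, like that of
\citet[Theorem~3.1]{Lv}, differentiates the survival function in each parameter,
determines the sign of the difference of two partial derivatives, and invokes a
differential criterion of Schur type. We instead pass to the coordinates in which
the copula is a function of a sum, and raise one coordinate until the two samples
have the same sum. What remains is Karamata's inequality. The change of
coordinates is not new: \citet[Proposition~3.3]{Tor} uses it for sample maxima,
where only the sum matters. Equalizing the sums is the step that makes it work
for second-order statistics.

Section~\ref{pre} fixes the notation and proves the one classical inequality that
we need. Section~\ref{st} proves the comparison, together with its analogue for
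tilt parameters. Section~\ref{sizes} shows that the corrections are necessary, and
Section~\ref{con} concludes.

\section{Preliminaries}\label{pre}

Monotonicity is understood in the weak sense, and $n\ge2$. The sets of increasing
and of decreasing vectors in $(0,\infty)^n$ are denoted by $\mathcal I_+$ and
$\mathcal D_+$.

\begin{definition}
We write $X\ge_{\rm st}Y$ if $\PP(X>x)\ge\PP(Y>x)$ for all real $x$. Equivalently,
$\EE h(X)\le\EE h(Y)$ for all bounded decreasing $h$.
\end{definition}

\begin{definition}
A vector $\bm a\in\mathbb R^n$ weakly supermajorizes $\bm b\in\mathbb R^n$, written
$\bm a\wsup\bm b$, if $\sum_{i\le j}a_{i:n}\le\sum_{i\le j}b_{i:n}$ for
$j=1,\dots,n$.
\end{definition}

The next lemma combines the Tomi\'c--Weyl inequality with that of
Hardy--Littlewood--P\'olya and Karamata. Its proof by Abel summation is classical
as well; see \citet{MOA} and \citet{NP}.

\begin{lemma}\label{abel}
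Let $f$ be concave on an open interval containing $a_1,\dots,a_m$ and
$b_1\le\dots\le b_m$, and suppose that $D_j=\sum_{i\le j}(b_i-a_i)\ge0$ for all
$j\le m$. If $f$ is increasing or $D_m=0$, then $\sum_i f(a_i)\le\sum_i f(b_i)$.
\end{lemma}

\begin{proof}
The right derivatives $c_i=f'_+(b_i)$ decrease in $i$, and they are nonnegative if
$f$ is increasing. Since $f$ lies below its supporting lines,
\[
 \sum_{i\le m}[f(b_i)-f(a_i)]\ge\sum_{i\le m}c_i(b_i-a_i)
 =c_mD_m+\sum_{j<m}(c_j-c_{j+1})D_j\ge0. \qedhere
\]
\end{proof}

\begin{definition}
Let $\psi:[0,\infty]\to[0,1]$ be continuous, decreasing and convex, with
$\psi(0)=1$ and $\psi(\infty)=0$, and put $\phi(u)=\min\{t:\psi(t)=u\}$. A random
vector $(X_1,\dots,X_n)$ has an Archimedean survival copula with generator $\psi$ if
\[
 \PP(X_1>x_1,\dots,X_n>x_n)=\psi\Big(\sum_{i=1}^n\phi\big(\PP(X_i>x_i)\big)\Big)
 \quad\text{for all }x_1,\dots,x_n .
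\]
\end{definition}

Convexity is no restriction, since every Archimedean generator has it
\citep[Theorem~4.1.4]{Nel}. Letting some of the $x_i$ tend to $-\infty$ gives the
same formula for every subvector.

\section{Usual stochastic order of second-order statistics under a log-concave
generator}\label{st}

Throughout, $(X_1,\dots,X_n)$ and $(Y_1,\dots,Y_n)$ have an Archimedean survival
copula with the same generator $\psi$. The sizes $N_1$ and $N_2$ take values in
$\{1,\dots,n\}$ and are independent of the first and of the second sample,
respectively. We set $X_{2:1}=Y_{2:1}=\infty$, because a second failure never
occurs in a sample of size one. This agrees with the survival function used by
\citet{Niu}. A size $0$, if allowed, is treated as a size $1$.

We begin with a common tilt parameter and different hazard parameters.

\begin{theorem}\label{main}
Let $X_i\sim MPHR(\alpha,\lambda_i;\Fbar)$ and $Y_i\sim MPHR(\alpha,\mu_i;\Fbar)$
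for $i=1,\dots,n$, where $0<\alpha\le1$. Suppose that $\psi$ is log-concave and
$\bm\lambda\wsup\bm\mu$. Then
\begin{enumerate}
\item[\rm(i)] $X_{2:n}\ge_{\rm st}Y_{2:n}$;
\item[\rm(ii)] $X_{2:N_1}\ge_{\rm st}Y_{2:N_2}$, provided that
$\bm\lambda\in\mathcal I_+$ and $N_1\le_{\rm st}N_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The copula is symmetric, so we may relabel each sample to have
$\bm\lambda,\bm\mu\in\mathcal I_+$. Fix $x$ with $0<\Fbar(x)<1$, the other cases
being trivial, and put $z=-\log\Fbar(x)$. For hazard parameter $v>0$, the
probability \eqref{model} equals $e^{-H(v)}$, where
\[
 H(v)=\log\frac{e^{vz}-\overline\alpha}{\alpha},\qquad
 H'(v)=\frac{z}{1-\overline\alpha e^{-vz}} .
\]
As $0\le\overline\alpha<1$, the function $H$ is positive, increasing and concave on
$(0,\infty)$. So is $y\mapsto\phi(e^{-y})$, being the inverse of the increasing
convex function $-\log\psi$. Hence so is $g(v)=\phi(e^{-H(v)})$.

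Put $s_i=g(\lambda_i)$ and $t_i=g(\mu_i)$, with sums $S$ and $T$. Then
$t_1\le\dots\le t_n$, and Lemma~\ref{abel} with $f=g$ gives
\begin{equation}\label{partial}
 s_1+\dots+s_j\le t_1+\dots+t_j,\qquad j=1,\dots,n .
\end{equation}
In particular $S\le T$. Equalize the sums by setting $r_n=s_n+T-S$ and $r_i=s_i$
for $i<n$.

The event $X_{2:n}>x$ occurs when either $X_1,\dots,X_{n-1}$ all exceed $x$, or
some $X_i$ with $i<n$ is the only one of the $n$ observations that does not. These
cases are disjoint, so
\begin{align}
 \PP(X_{2:n}>x)
 &=\psi(S-s_n)+\sum_{i<n}\big[\psi(S-s_i)-\psi(S)\big]\label{surv}\\
 &\ge\psi(T-r_n)+\sum_{i<n}\big[\psi(T-r_i)-\psi(T)\big]\notag\\
 &\ge\psi(T-t_n)+\sum_{i<n}\big[\psi(T-t_i)-\psi(T)\big]=\PP(Y_{2:n}>x).\notag
\end{align}
The first inequality holds because $S-s_n=T-r_n$ and, $\psi$ being convex,
$\psi(u-s_i)-\psi(u)$ decreases in $u$. The second is Lemma~\ref{abel} for the
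concave function $f(u)=-\psi(T-u)$ on $(0,T)$. The lemma applies to $\bm r$ and
$\bm t$ by \eqref{partial} and because both have sum $T$.

(ii) Let $j\le m\le n$. The $j$ smallest of $\lambda_1,\dots,\lambda_m$ have sum
$\sum_{i\le j}\lambda_{i:n}$, while the $j$ smallest of $\mu_1,\dots,\mu_m$ have
sum at least $\sum_{i\le j}\mu_{i:n}$. Thus
\begin{equation}\label{segments}
 (\lambda_1,\dots,\lambda_m)\wsup(\mu_1,\dots,\mu_m).
\end{equation}
Put $p(m)=\PP(X_{2:m}>x)$ and $q(m)=\PP(Y_{2:m}>x)$. Then $p(1)=q(1)$, and
$p(m)\ge q(m)$ for $m\ge2$ by (i). Moreover $p$ is decreasing, since
$X_{2:m+1}\le X_{2:m}$. Therefore
\[
 \PP(X_{2:N_1}>x)=\EE p(N_1)\ge\EE p(N_2)\ge\EE q(N_2)=\PP(Y_{2:N_2}>x). \qedhere
\]
\end{proof}

\begin{remark}
The assumption $\bm\lambda\in\mathcal I_+$ serves only to obtain \eqref{segments}.
Part (ii) therefore holds for any arrangement of the parameters, including the
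decreasing one, such that \eqref{segments} holds for each $m\ge2$ with
$\PP(N_2=m)>0$.
\end{remark}

The same proof handles a common hazard parameter and different tilt parameters.

\begin{theorem}\label{tilt}
Let $X_i\sim MPHR(\alpha_i,\lambda;\Fbar)$ and $Y_i\sim MPHR(\beta_i,\lambda;\Fbar)$
for $i=1,\dots,n$, where $\alpha_i,\beta_i>0$. Suppose that $\psi$ is log-concave
and $(1/\alpha_1,\dots,1/\alpha_n)\wsup(1/\beta_1,\dots,1/\beta_n)$. Then
$X_{2:n}\ge_{\rm st}Y_{2:n}$. If also $\bm\alpha\in\mathcal D_+$ and
$N_1\le_{\rm st}N_2$, then $X_{2:N_1}\ge_{\rm st}Y_{2:N_2}$.
\end{theorem}

\begin{proof}
For tilt parameter $1/v$ and $0<\Fbar(x)<1$, the probability \eqref{model} equals
$e^{-H(v)}$ with $H(v)=\log\big(1+v(\Fbar^{-\lambda}(x)-1)\big)$. This function is
positive, increasing and concave, and the preceding proof used nothing else about
the marginals.
\end{proof}

\begin{remark}
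Theorem~\ref{tilt} is the corresponding corrected form of Theorem~2 of
\citet{Niu}, without the restriction $\alpha_i,\beta_i\le1$ imposed there.
\end{remark}

\section{Necessary conditions on the random sample sizes}\label{sizes}

The proofs above do not depend on this section. Here we determine what can be true
under the original hypothesis $N_1\ge_{\rm st}N_2$. For given laws of $N_1$ and
$N_2$, call \eqref{claim} \emph{valid on} $\mathcal I_+$ (or $\mathcal D_+$) if it
holds for every baseline, every $\alpha\in(0,1]$, every log-concave generator and
all $\bm\lambda,\bm\mu$ in that set.

\begin{theorem}\label{sharp}
Suppose that $N_1\ge_{\rm st}N_2$, with values in $\{1,\dots,n\}$. Then
\eqref{claim} is
\begin{enumerate}
\item[\rm(i)] valid on $\mathcal I_+$ if and only if $N_1$ and $N_2$ have the same
law;
\item[\rm(ii)] valid on $\mathcal D_+$ if and only if $N_1$ and $N_2$ have the same
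law and $\PP(1<N_1<n)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{main}(ii) in the first case and from
Theorem~\ref{main}(i) in the second.

For necessity, take $\alpha=1$, $\Fbar(x)=e^{-x}$ and any log-concave generator
$\psi\in C^2[0,\infty)$ with $\psi''(0)>0$, for instance $\psi(t)=e^{-t}$. As
$x\downarrow0$ we have $s_i=\phi(e^{-\lambda_ix})\sim\lambda_ix/|\psi'(0)|$. Expand
\eqref{surv}, written for $m$ observations, to second order. The linear terms
cancel, and $\sum_{i\le m}(S-s_i)^2-(m-1)S^2=-2\sum_{i<j\le m}s_is_j$. Hence
\begin{equation}\label{expansion}
 \PP(X_{2:m}\le x)=\frac{\psi''(0)}{\psi'(0)^2}\,Q_m(\bm\lambda)\,x^2+o(x^2),
 \qquad Q_m(\bm\lambda)=\sum_{i<j\le m}\lambda_i\lambda_j .
\end{equation}
Thus $X_{2:N_1}\ge_{\rm st}Y_{2:N_2}$ requires
\begin{equation}\label{necessary}
 \EE Q_{N_1}(\bm\lambda)\le\EE Q_{N_2}(\bm\mu).
\end{equation}
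For $\bm\lambda=\bm\mu$ this reads
\[
 \sum_{m=2}^n\big[Q_m(\bm\lambda)-Q_{m-1}(\bm\lambda)\big]
 \big[\PP(N_1\ge m)-\PP(N_2\ge m)\big]\le0 .
\]
The first factors are positive and the second are nonnegative, so in both cases
the two laws coincide.

In case (ii), take next $\bm\lambda=(1+\varepsilon,1,\dots,1,1-\varepsilon)$ and
$\bm\mu=(1,\dots,1)$ with $0<\varepsilon<1$, so that $\bm\lambda\wsup\bm\mu$. The
difference $Q_m(\bm\lambda)-Q_m(\bm\mu)$ equals $(m-1)\varepsilon$ for $m<n$ and
$-\varepsilon^2$ for $m=n$. If $\PP(1<N_1<n)>0$, then \eqref{necessary} fails for
small $\varepsilon$.
\end{proof}

Both failures also occur for dependent observations with distinct parameters, and
without samples of size one.

\begin{example}
Let $n=3$, $\alpha=1$, $\Fbar(x)=e^{-x}$ and $\psi(t)=\exp\{10(1-e^t)\}$. This is
the log-concave generator of Example~1 in \citet{Niu}. Since $\psi''(0)=90>0$, the
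expansion \eqref{expansion} applies.
\begin{enumerate}
\item[(a)] For $\bm\lambda=(1,3,5)$, $\bm\mu=(2,3,4)$, $N_1=3$ and $N_2=2$, we have
$Q_3(\bm\lambda)=23>6=Q_2(\bm\mu)$.
\item[(b)] For $\bm\lambda=(5,3,1)$, $\bm\mu=(4,3,2)$ and $N_1=N_2=2$, we have
$Q_2(\bm\lambda)=15>12=Q_2(\bm\mu)$.
\end{enumerate}
Each choice meets all the hypotheses of Theorem~1 of \citet{Niu} and violates
\eqref{necessary}, so the conclusion of that theorem fails. Choice (b) also shows
that reversing the inequality between the sizes does not repair the decreasing
case.
\end{example}

\section{Concluding remarks}\label{con}

Each hypothesis of Theorem~\ref{main} has one role. Log-concavity of $\psi$ and the
bound $\alpha\le1$ make the change of coordinates concave, so that it preserves
weak supermajorization. Convexity of $\psi$ then compares the two survival
functions. The increasing arrangement and the condition $N_1\le_{\rm st}N_2$ carry
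the comparison over to random sizes. The proof needs no smoothness of $\psi$ and no
criterion for Schur-convexity. The hazard rate comparisons of \citet{Niu} for
independent samples are separate results and are not treated here.

\begin{thebibliography}{99}

\bibitem[Balakrishnan et~al.(2018)]{BBH}
Balakrishnan, N., Barmalzan, G., Haidari, A. (2018). Modified proportional hazard
rates and proportional reversed hazard rates models via Marshall--Olkin
distribution and some stochastic comparisons. \emph{Journal of the Korean
Statistical Society} 47, 127--138.

\bibitem[Das and Kayal(2021)]{DK}
Das, S., Kayal, S. (2021). On comparison of the second-order statistics from
independent and interdependent exponentiated location-scale distributed random
variables. arXiv:2104.08525.

\bibitem[Fang et~al.(2016)]{FLL}
Fang, R., Li, C., Li, X. (2016). Stochastic comparisons on sample extremes of
dependent and heterogenous observations. \emph{Statistics} 50, 930--955.

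\bibitem[Hazra et~al.(2024)]{HBH}
Hazra, N.K., Barmalzan, G., Hosseinzadeh, A.A. (2024). Ordering properties of the
second smallest and the second largest order statistics from a general
semiparametric family of distributions. \emph{Communications in Statistics --
Theory and Methods} 53.

\bibitem[Lv(2024)]{Lv}
Lv, G. (2024). Usual stochastic orderings of the second-order statistics with
dependent heterogeneous semi-parametric distribution random variables.
arXiv:2407.18801.

\bibitem[Marshall and Olkin(1997)]{MO}
Marshall, A.W., Olkin, I. (1997). A new method for adding a parameter to a family
of distributions with application to the exponential and Weibull families.
\emph{Biometrika} 84, 641--652.

\bibitem[Marshall et~al.(2011)]{MOA}
Marshall, A.W., Olkin, I., Arnold, B.C. (2011). \emph{Inequalities: Theory of
Majorization and Its Applications}, 2nd ed. Springer, New York.

\bibitem[Nelsen(2006)]{Nel}
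Nelsen, R.B. (2006). \emph{An Introduction to Copulas}, 2nd ed. Springer, New York.

\bibitem[Niculescu and Popovici(2006)]{NP}
Niculescu, C.P., Popovici, F. (2006). The extension of majorization inequalities
within the framework of relative convexity. \emph{Journal of Inequalities in Pure
and Applied Mathematics} 7(1), Article 27.

\bibitem[Niu(2022)]{Niu}
Niu, J. (2022). Stochastic comparisons of second-order statistics from dependent
and heterogenous modified proportional hazard rate observations. arXiv:2201.01596.

\bibitem[Pledger and Proschan(1971)]{PP}
Pledger, G., Proschan, F. (1971). Comparisons of order statistics and of spacings
from heterogeneous distributions. In \emph{Optimizing Methods in Statistics},
89--113. Academic Press, New York.

\bibitem[Torrado(2026)]{Tor}
Torrado, N. (2026). Comparing the reliability of coherent systems with
heterogeneous, dependent and distribution-free components. arXiv:2610.06869.

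\bibitem[Yan and Niu(2023)]{YN}
Yan, R., Niu, J. (2023). Stochastic comparisons of second-order statistics from
dependent and heterogenous modified proportional hazard rate observations.
\emph{Statistics} 57(2), 328--353.

\end{thebibliography}
\end{document}
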